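\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Universality in\\ Gaussian Random Normal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
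We give a short proof of Riser's theorem on the scaling limits of the kernel and the correlation functions of Gaussian random normal matrices, inside, outside and on the limiting ellipse. For the potentials $t_0^{-1}(|z|^2-2\Re(t_1z+t_2z^2))$ the convergence is uniform in $t_0>0$, $t_1\in\C$ and $2|t_2|\le 1-\delta_0$. It is uniform in the base point if this lies on the ellipse or stays a fixed relative distance away from it.

Up to a constant factor, the density of eigenvalues is the probability that a certain random integer is smaller than the matrix size $n$. Mehler's formula gives its moment generating function, and a second order expansion gives the error function. No asymptotics of polynomials and no contour integrals are needed. The same proof allows $\delta_0\to0$ as long as $n\delta_0^3\to\infty$, and this condition is optimal for uniformity along the ellipse.
\end{abstract}

\tableofcontents

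\section{Introduction}

The work of P.~Wiegmann and A.~Zabrodin \cite{WZ} linked the eigenvalues of random normal matrices to conformal maps, and P.~Elbau and G.~Felder \cite{EF} gave the model a rigorous form. The basic example is the Gaussian potential
\begin{equation}\label{eq_V}
V(z)=\frac1{t_0}\Bigl(|z|^2-2\Re\bigl(t_1z+t_2z^2\bigr)\Bigr),
\qquad t_0>0,\quad t_1,t_2\in\C,\quad 2|t_2|<1 .
\end{equation}
Here the $n$ eigenvalues are distributed as in the elliptic Ginibre ensemble, and for large $n$ they fill an ellipse.

In 2013, R.~Riser \cite{riser} determined the local limits of the kernel and of the correlation functions for these potentials. He found the Ginibre kernel inside the ellipse, zero outside, and a kernel with a complementary error function on the ellipse itself, uniformly for $2|t_2|\le1-\delta_0$. His proof integrates an identity of Christoffel--Darboux type, after inserting the Plancherel--Rotach asymptotics and treating the focal segment and the foci separately. S.-Y.~Lee and R.~Riser \cite{LR} streamlined this method and computed corrections to the density.

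A second method is due to G.~Akemann, M.~Duits and L.~Molag \cite{ADM}. They turn Mehler's formula into a contour integral for the kernel and apply steepest descent. On the ellipse a saddle point merges with a pole, and this case was treated by L.~Molag \cite{molag}. For general potentials the boundary limit was proved by H.~Hedenmalm and A.~Wennman \cite{HW}, through an expansion of planar orthogonal polynomials, and by J.~Cronvall and A.~Wennman \cite{CW}, through Paley--Wiener type embeddings and the construction of peak polynomials.

Our aim is a simpler proof of Riser's theorem, with all of its uniformity. The closest earlier works are \cite{ADM,molag}, since we too start from Mehler's formula. However, we use it only on the diagonal and only for real values of its parameter, and we never invert it. On the diagonal all its terms are nonnegative, so it is the generating function of a random integer $N_z$. The density at $z$ is proportional to $\PP(N_z<n)$. Away from the ellipse this probability is estimated by Markov's inequality. On the ellipse a second order expansion shows that $N_z$ is asymptotically normal. Montel's theorem then gives the kernel off the diagonal. The foci and the case $t_2=0$ need no special attention.

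The separate ideas have been used before. For $t_2=0$ the variable $N_z$ is Poisson and its normal approximation is standard, see Y.~Ameur, N.-G.~Kang and N.~Makarov \cite{AKM}. We take the passage from the diagonal to the full kernel from \cite{AKM,HW}. S.~Zelditch and P.~Zhou \cite{ZZ} interpreted error function profiles of partial Bergman kernels as central limit theorems, which they proved by semiclassical analysis, and \cite{molag} suggests a connection with the present model. T.~Assiotis \cite{assiotis} uses the diagonal Mehler formula as an upper bound for the kernel. In quantum optics the law of $N_z$ is known as the photon number distribution of a squeezed coherent state \cite{yuen}. What we add is the observation that the explicit moment generating function \eqref{eq_mgf} can replace all of the asymptotic analysis in Riser's theorem.

Unlike \cite{LR,molag}, we do not obtain correction terms on the ellipse. On the other hand, the same computation allows $\delta_0$ to depend on $n$, provided that $n\delta_0^3\to\infty$. The borderline $\delta_0\sim n^{-1/3}$ is the scale at which M.~Bender \cite{bender} found a different limit at the ends of the major axis.

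The paper is arranged as follows. Section \ref{sec_def} contains the definitions and the two textbook theorems that we use. In Section \ref{sec_poly} we derive the orthonormal polynomials and the moment generating function. In Section \ref{sec_density} we find the limits of the density. In Section \ref{sec_kernel} we deduce the main results, Theorems \ref{th_kernel} and \ref{th_ren}, which contain Theorems 10.7 and 10.9 of \cite{riser}.

\section{Definitions and Known Facts}\label{sec_def}

\subsection{Kernel and Correlation Functions}

\begin{defin}
Let $V$ be as in \eqref{eq_V} and $n\in\N$. Let $p_0,p_1,\ldots$ be orthonormal polynomials in $L^2(\C,\e^{-nV}\dd^2z)$ with $\deg p_k=k$. The kernel and the $m$-point correlation function are
\begin{align*}
K_n(w,z)&=\e^{-\frac n2(V(w)+V(z))}\sum_{k=0}^{n-1}\overline{p_k(w)}\,p_k(z),\\
R_n^{(m)}(z_1,\ldots,z_m)&=\det\bigl(K_n(z_k,z_l)\bigr)_{k,l=1}^m .
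\end{align*}
\end{defin}

\subsection{Standard Potential and Ellipse}

We always write $z=x+iy$.

\begin{defin}
For $0\le t<1$ the standard potential is
\[
V_t(z)=|z|^2-t\Re(z^2)=(1-t)x^2+(1+t)y^2 .
\]
We reserve the symbol $\rho_n(z)$ for the density $K_n(z,z)/n$ of this potential. We put
\[
\alpha=\frac{1+t}{1-t},\qquad \beta=\frac1\alpha\le1,\qquad
Q_h(z)=\frac{x^2}{\alpha-h}+\frac{y^2}{\beta-h}\quad(h<\beta),
\]
and
\[
\|z\|=\sqrt{Q_0(z)},\qquad \nu(z)=\frac x\alpha+i\frac y\beta .
\]
\end{defin}

Thus $\|\cdot\|$ is a norm on $\R^2$ and $\|z\|\le|z|/\sqrt\beta$. The curve $\|z\|=1$ is the ellipse with semi-axes $\sqrt\alpha$ and $\sqrt\beta$. The vector $\nu=\frac12\nabla Q_0$ is normal to it and points outward.

Every potential \eqref{eq_V} can be reduced to a standard one. Write $2t_2=t\omega^2$ with $t=2|t_2|$ and $|\omega|=1$, and let
\begin{equation}\label{eq_T}
Tz=\frac{\omega(z-v)}{\sqrt{t_0}},\qquad v=\frac{\bar t_1+2t_1\bar t_2}{1-4|t_2|^2}.
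\end{equation}
Since $\bar v-2t_2v=t_1$, the difference $V(z)-V_t(Tz)$ is constant. The kernel depends neither on an additive constant in the potential nor on the choice of the orthonormal polynomials. So a change of variables shows that the kernel of $V$ satisfies
\begin{equation}\label{eq_reduction}
\frac{t_0}{n}K_n(z,z)=\rho_n(Tz).
\end{equation}
The ellipse belonging to $V$ is the curve $\|Tz\|=1$.

\subsection{Two Classical Theorems}

We use the following results without proof.

\medskip\noindent
\emph{Continuity theorem for moment generating functions} \cite{curtiss}. Let $X_n$ and $X$ be real random variables such that $\E\,\e^{\lambda X_n}\to\E\,\e^{\lambda X}<\infty$ for all $\lambda\in[-1,1]$. Then $X_n\to X$ in distribution.

\medskip\noindent
\emph{Montel's theorem} \cite[Section 2.2]{hormander}. A locally uniformly bounded sequence of entire functions on $\C^2$ has a subsequence which converges locally uniformly to an entire function.

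\section{Orthonormal Polynomials and an Identity for the Density}\label{sec_poly}

In this section and the next the potential is $V_t$. The first two statements are classical; for the orthogonality see \cite{EM}. We include their proofs for completeness.

\subsection{Hermite Polynomials}

We define monic polynomials $H_k$ of degree $k$, with real coefficients, by
\begin{equation}\label{eq_gen}
\e^{\xi\zeta-t\xi^2/2}=\sum_{k=0}^\infty H_k(\zeta)\frac{\xi^k}{k!}.
\end{equation}
They are rescaled Hermite polynomials if $t>0$ and monomials if $t=0$.

\begin{prop}\label{prop_op}
The polynomials
\[
p_k(z)=\Bigl(\frac{n\sqrt{1-t^2}}{\pi\,k!}\Bigr)^{1/2}H_k\bigl(\sqrt{n(1-t^2)}\,z\bigr)
\]
are orthonormal in $L^2(\C,\e^{-nV_t}\dd^2z)$.
\end{prop}

\begin{proof}
Under the probability measure $\frac n\pi\sqrt{1-t^2}\,\e^{-nV_t(z)}\dd^2z$, the variable $Z=\sqrt{n(1-t^2)}\,z$ is a centered Gaussian with $\E|Z|^2=1$ and $\E Z^2=t$. Therefore
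\[
\E\bigl(\e^{\xi\bar Z-t\xi^2/2}\,\e^{\mu Z-t\mu^2/2}\bigr)=\e^{\xi\mu}.
\]
Differentiating in $\xi$ and $\mu$ at zero gives $\E\bigl(\overline{H_k(Z)}H_l(Z)\bigr)=k!\,\delta_{kl}$.
\end{proof}

\begin{lemma}[Mehler's formula]\label{lemma_mehler}
Let $\zeta\in\C$ and $s>0$ with $ts<1$. Then
\[
\sum_{k=0}^\infty\frac{s^k}{k!}|H_k(\zeta)|^2
=\frac1{\sqrt{1-t^2s^2}}\exp\Bigl(\frac{s(\Re\zeta)^2}{1+ts}+\frac{s(\Im\zeta)^2}{1-ts}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $g$ be a real standard Gaussian and $W=\bar\zeta+i\sqrt t\,g$. By \eqref{eq_gen} we have $\overline{H_k(\zeta)}=\E W^k$. Using \eqref{eq_gen} again, with $\xi=sW$, we see that the sum equals
\[
\E\,\e^{s\zeta W-ts^2W^2/2}
=\e^{s|\zeta|^2-ts^2\bar\zeta^2/2}\;\E\,\e^{i\sqrt t\,s(\zeta-ts\bar\zeta)g+t^2s^2g^2/2}.
\]
Sum and expectation may be exchanged, because the series of absolute values is at most $\e^{s|\zeta||W|+ts^2|W|^2/2}$, which is integrable for $ts<1$. Evaluating the Gaussian integral, we obtain $(1-t^2s^2)^{-1/2}$ times the exponential of
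\[
s|\zeta|^2-\frac{ts^2\bar\zeta^2}{2}-\frac{ts^2(\zeta-ts\bar\zeta)^2}{2(1-t^2s^2)}
=\frac{s|\zeta|^2-ts^2\Re(\zeta^2)}{1-t^2s^2}.
\]
This is the exponent in the lemma.
\end{proof}

\subsection{The Density as a Probability}

\begin{prop}\label{prop_mgf}
For every $z\in\C$ the numbers $\frac\pi n|p_k(z)|^2\e^{-nV_t(z)}$, $k=0,1,2,\ldots$, add up to one. Let $N_z$ be a random variable taking the values $k$ with these probabilities. Then
\begin{equation}\label{eq_prob}
\pi\rho_n(z)=\PP(N_z<n).
\end{equation}
Moreover, if $u\in\R$ and $h=\tanh(u/2)<\beta$, then
\begin{equation}\label{eq_mgf}
\E\,\e^{uN_z}=c(h)\,\e^{2nhQ_h(z)},\qquad
c(h)=\frac{1-h}{\sqrt{(1-h/\alpha)(1-h/\beta)}} .
\end{equation}
\end{prop}

\begin{proof}
Put $s=\e^u=\frac{1+h}{1-h}$. Then
\begin{equation}\label{eq_subst}
s-1=\frac{2h}{1-h},\qquad \frac{1+ts}{1-t}=\frac{\alpha-h}{1-h},\qquad
\frac{1-ts}{1+t}=\frac{\beta-h}{1-h}>0 .
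\end{equation}
Proposition \ref{prop_op} and Lemma \ref{lemma_mehler} give
\begin{multline*}
\sum_{k=0}^\infty s^k\,\frac\pi n|p_k(z)|^2\e^{-nV_t(z)}\\
=\sqrt{\frac{1-t^2}{1-t^2s^2}}\,
\exp\Bigl(n(s-1)\Bigl(\frac{(1-t)x^2}{1+ts}+\frac{(1+t)y^2}{1-ts}\Bigr)\Bigr).
\end{multline*}
For $s=1$ the right-hand side is one, and \eqref{eq_prob} is then the definition of $\rho_n$. Inserting \eqref{eq_subst} and using $\alpha\beta=1$ gives \eqref{eq_mgf}.
\end{proof}

\begin{remark}
For $t=0$ formula \eqref{eq_mgf} says that $N_z$ is Poisson with mean $n|z|^2$. For any fixed $t$ it shows that $N_z$ has mean $n\|z\|^2+\lO(1)$ and variance $n|\nu(z)|^2+\lO(1)$. The mean locates the ellipse. Since $\nabla\|z\|^2=2\nu(z)$, a step of length $n^{-1/2}$ across the ellipse moves the mean by about two standard deviations, whatever the point and whatever $t$. This is the reason for the universality on the boundary.
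\end{remark}

\section{Asymptotics of the Density}\label{sec_density}

\subsection{Density Inside and Outside of the Ellipse}

\begin{prop}\label{prop_off}
Let $n\in\N$, $0\le t<1$ and $0<\eta\le1$. Then
\begin{align*}
0\le 1-\pi\rho_n(z)&\le2\e^{-n\beta\eta^2/8}\qquad\text{if }\|z\|\le1-\eta,\\
0\le \pi\rho_n(z)&\le2\e^{-n\beta\eta^2/8}\qquad\text{if }\|z\|\ge1+\eta .
\end{align*}
\end{prop}

\begin{proof}
By \eqref{eq_prob} we have to bound $\PP(N_z\ge n)$ in the first case and $\PP(N_z<n)$ in the second. We take $h=\beta\eta/4$ and $h=-\beta\eta/4$ respectively, and $u=2\artanh h$. By Markov's inequality and \eqref{eq_mgf}, the probability in question is at most
\begin{equation}\label{eq_markov}
\E\,\e^{u(N_z-n)}=c(h)\exp\Bigl(2nh\Bigl(Q_h(z)-\frac{\artanh h}{h}\Bigr)\Bigr).
\end{equation}
Here $c(h)\le2$ and $1\le h^{-1}\artanh h\le1+h^2\le1+\eta/4$. In the two cases we have, respectively,
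\[
Q_h(z)\le\frac{1-\eta}{1-\eta/4}\le1-\frac\eta2
\qquad\text{and}\qquad
Q_h(z)\ge\frac{1+\eta}{1+\eta/4}\ge1+\frac\eta2 .
\]
So the exponent in \eqref{eq_markov} is at most $-2n|h|\eta/4=-n\beta\eta^2/8$.
\end{proof}

\subsection{Density on the Ellipse}

Recall that $\erfc(\zeta)=1-\frac2{\sqrt\pi}\int_0^\zeta\e^{-w^2}\dd w$ is an entire function.

\begin{prop}\label{prop_edge}
Let $t\in[0,1)$ and $z_0\in\C$ depend on $n$ in any way such that $\|z_0\|=1$ and $n\beta^3\to\infty$. Let $\e^{i\psi}=\nu(z_0)/|\nu(z_0)|$. Then for every fixed $a\in\C$
\[
\lim_{n\to\infty}\pi\rho_n\Bigl(z_0+\frac{a\e^{i\psi}}{\sqrt n}\Bigr)=\frac12\erfc\bigl(\sqrt2\Re a\bigr).
\]
\end{prop}

\begin{proof}
Put $z=z_0+a\e^{i\psi}/\sqrt n$, $\sigma=\sqrt n\,|\nu(z_0)|$ and $\eps=1/(\beta\sigma)$. From $|\nu(z_0)|^2\ge\beta Q_0(z_0)=\beta$ we get $\sigma^2\ge n\beta$, and hence
\[
\eps\le(n\beta^3)^{-1/2}\to0,\qquad \frac1\sigma\le\eps,\qquad \frac n{\sigma^3}\le\eps .
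\]
Below $n$ is large and the implied constants depend only on $a$. Since $Q_0$ is quadratic and $\nu=\frac12\nabla Q_0$ is linear,
\begin{align*}
nQ_0(z)-n&=2\sigma\Re a+Q_0(a\e^{i\psi})=\sigma\bigl(2\Re a+\lO(\eps)\bigr),\\
\sqrt n\,|\nu(z)|&=\bigl|\sigma\e^{i\psi}+\nu(a\e^{i\psi})\bigr|=\sigma\bigl(1+\lO(\eps)\bigr).
\end{align*}
Let $\lambda\in[-1,1]$, $u=\lambda/\sigma$ and $h=\tanh(u/2)$. Then $2h=u+\lO(\sigma^{-3})$ and $|h|/\alpha\le|h|/\beta\le\eps$. So \eqref{eq_mgf} applies and $c(h)=1+\lO(\eps)$. Moreover
\[
Q_h(z)-Q_0(z)=\frac{hx^2}{\alpha(\alpha-h)}+\frac{hy^2}{\beta(\beta-h)}
=h|\nu(z)|^2\bigl(1+\lO(\eps)\bigr).
\]
Therefore
\begin{align*}
\log\E\,\e^{\lambda(N_z-n)/\sigma}
&=\log c(h)+n(2h-u)+2h\bigl(nQ_0(z)-n\bigr)\\
&\qquad+2h^2n|\nu(z)|^2\bigl(1+\lO(\eps)\bigr)\\
&=2\lambda\Re a+\frac{\lambda^2}2+\lO(\eps).
\end{align*}
By the continuity theorem, $(N_z-n)/\sigma$ converges in distribution to $2\Re a+g$, where $g$ is a standard Gaussian. Now \eqref{eq_prob} gives
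\[
\pi\rho_n(z)\to\PP(2\Re a+g<0)=\tfrac12\erfc\bigl(\sqrt2\Re a\bigr).\qedhere
\]
\end{proof}

\begin{remark}
The condition $n\beta^3\to\infty$ cannot be weakened. Suppose that $n\beta^3\le C$ for infinitely many $n$. Take $z_0=\sqrt\alpha$, $a=i\tau$ with $\tau\in\R$, and $h=-\beta$. Then $Q_h(z)\ge1-\beta^2+\tau^2/(2n\beta)$, and for large such $n$ the bound \eqref{eq_markov} gives $\pi\rho_n(z)\le2\e^{4C-\tau^2}$. For large $\tau$ this rules out the limit $\frac12$.
\end{remark}

\section{Uniform Convergence of the Kernel and the Correlation Functions}\label{sec_kernel}

\subsection{From the Diagonal to the Kernel}

\begin{lemma}\label{lemma_polar}
Let $F_n$ and $F$ be entire functions on $\C^2$. Assume that the $F_n$ are locally uniformly bounded and that $F_n(\bar a,a)\to F(\bar a,a)$ for every $a\in\C$. Then $F_n\to F$ locally uniformly.
\end{lemma}

\begin{proof}
By Montel's theorem it suffices to show that every locally uniform limit $\tilde F$ of a subsequence equals $F$. The entire function $(x,y)\mapsto(\tilde F-F)(x-iy,x+iy)$ vanishes on $\R^2$. So all its Taylor coefficients at the origin are zero.
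\end{proof}

\subsection{Universality of the Kernel}

We return to the general potential \eqref{eq_V}, with $t=2|t_2|$ and $T$ as in \eqref{eq_T}.

\begin{defin}\label{def_cases}
Let $0<\delta<1$. We distinguish three positions of a point $z_0\in\C$. To each we attach an angle $\psi$ and an entire function $L$.
\begin{itemize}
\item \emph{Inside:} $\|Tz_0\|\le1-\delta$. Here $\psi=0$ and $L=1$.
\item \emph{Outside:} $\|Tz_0\|\ge1+\delta$. Here $\psi=0$ and $L=0$.
\item \emph{On the ellipse:} $\|Tz_0\|=1$. Here $\e^{i\psi}$ is the outward unit normal of the ellipse at $z_0$, and $L(\zeta)=\frac12\erfc(\zeta/\sqrt2)$.
\end{itemize}
In each case we put, for $a,b\in\C$,
\begin{align*}
z(a)&=z_0+a\e^{i\psi}\sqrt{t_0/n},\\
G(a,b)&=\tfrac1\pi\,\e^{-\frac12|a-b|^2+i\Im(\bar ab)}L(\bar a+b),\\
f(a)&=\tfrac n2V(z_0)+\sqrt{n/t_0}\,(\bar z_0-t_1-2t_2z_0)\,a\e^{i\psi}-t_2a^2\e^{2i\psi}.
\end{align*}
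\end{defin}

\begin{theorem}[Kernel and correlation functions]\label{th_kernel}
Fix $0<\delta<1$, $A>0$ and $m\in\N$. Let $\delta_0\in(0,1)$ be fixed or, more generally, depend on $n$ with $n\delta_0^3\to\infty$. Then, as $n\to\infty$,
\begin{align}
\frac{t_0}nK_n\bigl(z(a),z(b)\bigr)-\e^{i\Im(f(b)-f(a))}G(a,b)&\to0,\label{eq_kernel}\\
\Bigl(\frac{t_0}n\Bigr)^mR_n^{(m)}\bigl(z(a_1),\ldots,z(a_m)\bigr)-\det\bigl(G(a_k,a_l)\bigr)_{k,l=1}^m&\to0.\label{eq_corr}
\end{align}
The convergence is uniform in $t_0>0$, $t_1\in\C$ and $2|t_2|\le1-\delta_0$, in all points $z_0$ in any of the three positions of Definition \ref{def_cases}, and in $|a|,|b|,|a_1|,\ldots,|a_m|\le A$.
\end{theorem}

\begin{proof}
Fix one of the three positions. For each $n$ choose admissible $t_0,t_1,t_2,z_0$ arbitrarily. For \eqref{eq_kernel} it is enough to prove convergence along every such sequence, uniformly in $|a|,|b|\le A$. Note that $\beta\ge\delta_0/2$, so that $n\beta\ge n\beta^3\to\infty$.

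Expanding \eqref{eq_V} at $z_0$ gives $nV(z(a))=|a|^2+2\Re f(a)$. Hence
\begin{equation}\label{eq_factor}
\frac{\pi t_0}nK_n\bigl(z(a),z(b)\bigr)
=\e^{i\Im(f(b)-f(a))}\,\e^{-\frac12|a-b|^2+i\Im(\bar ab)}\,F_n(\bar a,b),
\end{equation}
where, with the orthonormal polynomials $p_k$ of $V$,
\[
F_n(\bar a,b)=\frac{\pi t_0}n\,\e^{-\bar ab-\overline{f(a)}-f(b)}\sum_{k=0}^{n-1}\overline{p_k(z(a))}\,p_k(z(b)).
\]
This is an entire function of $(\bar a,b)$. By \eqref{eq_reduction} and \eqref{eq_prob} we have $\frac{\pi t_0}nK_n(z,z)\le1$ for all $z$. By the Cauchy--Schwarz inequality, the left-hand side of \eqref{eq_factor} then has modulus at most one. Thus
\[
|F_n(\bar a,b)|\le\e^{\frac12|a-b|^2}.
\]
On the diagonal, \eqref{eq_factor} and \eqref{eq_reduction} give
\[
F_n(\bar a,a)=\pi\rho_n\Bigl(Tz_0+\frac{a\,\omega\e^{i\psi}}{\sqrt n}\Bigr).
\]
For each fixed $a$ this tends to $L(\bar a+a)$. Inside and outside, that follows from Proposition \ref{prop_off} with $\eta=\delta/2$, since $\|a\omega/\sqrt n\|\le|a|/\sqrt{n\beta}\to0$. On the ellipse it is Proposition \ref{prop_edge}, since $\omega\e^{i\psi}$ is the outward unit normal of the curve $\|z\|=1$ at $Tz_0$.

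By Lemma \ref{lemma_polar}, $F_n(\bar a,b)\to L(\bar a+b)$ locally uniformly. With \eqref{eq_factor} this proves \eqref{eq_kernel}.

The factors $\e^{i\Im(f(a_l)-f(a_k))}$ cancel in the determinant which defines $R_n^{(m)}$. A determinant is uniformly continuous on bounded sets of matrices, so \eqref{eq_corr} follows from \eqref{eq_kernel}.
\end{proof}

\subsection{Renormalized Correlation Functions}

\begin{theorem}[Renormalized correlation functions]\label{th_ren}
Let $\delta$, $A$, $m$ and $\delta_0$ be as in Theorem \ref{th_kernel}. With $\psi$ as in Definition \ref{def_cases}, consider
\[
\frac1{K_n(z_0,z_0)^m}\,R_n^{(m)}\biggl(z_0+\frac{a_1\e^{i\psi}}{\sqrt{K_n(z_0,z_0)}},\ldots,
z_0+\frac{a_m\e^{i\psi}}{\sqrt{K_n(z_0,z_0)}}\biggr).
\]
As $n\to\infty$, this converges to
\begin{align*}
&\det\Bigl(\e^{-\frac\pi2|a_k-a_l|^2+i\pi\Im(\bar a_ka_l)}\Bigr)_{k,l=1}^m
&&\text{if }\|Tz_0\|\le1-\delta,\\
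&\det\Bigl(\erfc\bigl(\sqrt\pi(\bar a_k+a_l)\bigr)\,\e^{-\pi|a_k-a_l|^2+2\pi i\Im(\bar a_ka_l)}\Bigr)_{k,l=1}^m
&&\text{if }\|Tz_0\|=1 .
\end{align*}
The convergence is uniform in these $z_0$, in $t_0>0$, $t_1\in\C$ and $2|t_2|\le1-\delta_0$, and in $|a_1|,\ldots,|a_m|\le A$.
\end{theorem}

\begin{proof}
By \eqref{eq_kernel}, $r_n=\frac{t_0}nK_n(z_0,z_0)$ converges uniformly to $r=G(0,0)$. This number is $\frac1\pi$ inside and $\frac1{2\pi}$ on the ellipse. The expression in the theorem equals
\[
r_n^{-m}\Bigl(\frac{t_0}n\Bigr)^mR_n^{(m)}\bigl(z(a_1/\sqrt{r_n}),\ldots,z(a_m/\sqrt{r_n})\bigr),
\]
and $|a_k|/\sqrt{r_n}\le3A$ for large $n$. We apply \eqref{eq_corr} with $3A$ in place of $A$. Since $G$ is uniformly continuous on bounded sets, the expression converges uniformly to $\det\bigl(r^{-1}G(a_k/\sqrt r,a_l/\sqrt r)\bigr)_{k,l=1}^m$. The two values of $r$ give the two determinants above.
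\end{proof}

\begin{remark}
Let us compare the notation with that of \cite{riser}, where $\delta_0$ is fixed. There the inner region is bounded by the ellipse with semi-axes $\sqrt{t_0}(\sqrt\alpha-\delta)$ and $\sqrt{t_0}(\sqrt\beta-\delta)>0$, and the outer region by the one with $+\delta$ in place of $-\delta$. These regions lie in $\|Tz\|\le1-\delta\sqrt\beta$ and in $\|Tz\|\ge1+\delta\sqrt\beta$ respectively. As $\beta\ge\delta_0/2$, they are covered by Definition \ref{def_cases} with a smaller fixed $\delta$.

Further, $\bar z_0-t_1-2t_2z_0=\overline{z_0-v}-2t_2(z_0-v)$. So for $t_0=1$ the phase $\Im(f(b)-f(a)+\bar ab)$ in \eqref{eq_kernel} equals Riser's phase $\theta_{n,t_2}(z_0-v,a\e^{i\psi},b\e^{i\psi})$, where
\[
\theta_{n,t_2}(z,a,b)=\sqrt n\,\Im\bigl((\bar a-\bar b)(z-2\bar t_2\bar z)\bigr)+\Im\bigl(\bar ab+t_2(a^2-b^2)\bigr).
\]
Thus Theorems \ref{th_kernel} and \ref{th_ren} contain Theorems 10.7 and 10.9 of \cite{riser}.
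\end{remark}

\begin{thebibliography}{99}
\addcontentsline{toc}{section}{References}

\bibitem{WZ} P.~Wiegmann and A.~Zabrodin, \emph{Conformal maps and integrable hierarchies}, Comm. Math. Phys. 213 (2000), 523--538.

\bibitem{EF} P.~Elbau and G.~Felder, \emph{Density of eigenvalues of random normal matrices}, Comm. Math. Phys. 259 (2005), 433--450.

\bibitem{riser} R.~Riser, \emph{Universality in Gaussian random normal matrices}, arXiv:1312.0068 (2013).

\bibitem{LR} S.-Y.~Lee and R.~Riser, \emph{Fine asymptotic behavior for eigenvalues of random normal matrices: ellipse case}, J. Math. Phys. 57 (2016), arXiv:1501.02781.

\bibitem{ADM} G.~Akemann, M.~Duits and L.~D.~Molag, \emph{The elliptic Ginibre ensemble: a unifying approach to local and global statistics for higher dimensions}, J. Math. Phys. 64 (2023), arXiv:2203.00287.

\bibitem{molag} L.~D.~Molag, \emph{Edge behavior of higher complex-dimensional determinantal point processes}, Ann. Henri Poincar\'e 24 (2023), arXiv:2208.12676.

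\bibitem{HW} H.~Hedenmalm and A.~Wennman, \emph{Planar orthogonal polynomials and boundary universality in the random normal matrix model}, Acta Math. 227 (2021), arXiv:1710.06493.

\bibitem{CW} J.~Cronvall and A.~Wennman, \emph{A direct approach to soft and hard edge universality for random normal matrices}, arXiv:2511.18628 (2025).

\bibitem{AKM} Y.~Ameur, N.-G.~Kang and N.~Makarov, \emph{Rescaling Ward identities in the random normal matrix model}, Constr. Approx. 50 (2019), arXiv:1410.4132.

\bibitem{ZZ} S.~Zelditch and P.~Zhou, \emph{Central limit theorem for spectral partial Bergman kernels}, Geom. Topol. 23 (2019), arXiv:1708.09267.

\bibitem{assiotis} T.~Assiotis, \emph{On the heat flow conjecture for random matrices}, arXiv:2608.05185 (2026).

\bibitem{yuen} H.~P.~Yuen, \emph{Two-photon coherent states of the radiation field}, Phys. Rev. A 13 (1976), 2226--2243.

\bibitem{bender} M.~Bender, \emph{Edge scaling limits for a family of non-Hermitian random matrix ensembles}, Probab. Theory Related Fields 147 (2010), arXiv:0808.2608.

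\bibitem{curtiss} J.~H.~Curtiss, \emph{A note on the theory of moment generating functions}, Ann. Math. Statist. 13 (1942), 430--433.

\bibitem{hormander} L.~H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.

\bibitem{EM} S.~J.~L.~van Eijndhoven and J.~L.~H.~Meyers, \emph{New orthogonality relations for the Hermite polynomials and related Hilbert spaces}, J. Math. Anal. Appl. 146 (1990), 89--98.

\end{thebibliography}

\end{document}
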